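# How Many Candidates Do Deviants Need? Tight Bounds for One and Two Buckets in Every Dimension

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The deviants of a time series are the $k$ items whose removal most reduces the sum squared error of its histogram. In a univariate bucket, the Candidacy Lemma of Muthukrishnan, Shah and Vitter shows that $2k$ past items suffice as candidates, whatever arrives later. In a multivariate bucket, no bounded number suffices. We ask how many are needed if the error may exceed the optimum by a factor $1+\epsilon$.

For one bucket of $n$ items in $\mathbb R^d$, the worst case answer is
$$\Theta\Big(\min\Big\{n,\ k+k\big(k/(\epsilon^2n)\big)^{\frac{d-1}{d+3}}\Big\}\Big),$$
with constants independent of all four parameters. As the bucket grows, this rises to $\Theta(k\epsilon^{-(d-1)/(d+1)})$ and then falls back to $\Theta(k)$. A deterministic one-pass algorithm, using real arithmetic, attains the bound at every $n$ simultaneously. For two buckets, the worst case over all lengths is $\Theta(k\epsilon^{-(d+1)/(d+3)})$; here our construction is offline.

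## 1 Introduction

A system that monitors a data stream for outliers is expected to say which items they are. It must therefore choose which items to forget before it knows which ones will matter. The choice is delicate when outliers are defined relative to a model fitted to the whole stream, since later items move the model.

The *deviants* of Jagadish et al [12] are outliers of this kind. They are the $k$ items whose removal leaves the most accurate histogram. Muthukrishnan, Shah and Vitter [14] mine them on streams by keeping a few *candidates* for each potential bucket. Their Candidacy Lemma (see also [6]) shows that in one dimension the $k$ highest and $k$ lowest values are enough. They note that no such characterization holds for vectors, illustrate the difficulty with points on a circle, and turn to a heuristic that keeps the items farthest from the running mean.

In this paper, we ask what becomes of the Candidacy Lemma when the deviants need only be near-optimal. How many past items must remain eligible, so that every continuation of the stream has a $(1+\epsilon)$-optimal solution using no other past item as a deviant?

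Two lines of work come close. Agarwal, Har-Peled and Yu [1] preserve directional extents under $k$ removals using $O(k/\epsilon^{(d-1)/2})$ points. Jiang and Lou [13] use the fact that, once $O(k/\epsilon)$ points of a single cluster are set aside, any $k$ of the others have negligible cost. Neither result is stated for candidate sets, but they point to the exponents $(d-1)/2$ and $1$. We show that the true exponent is smaller than both for every $d\ge2$.

There are also weighted coresets that *estimate* the error after $k$ removals. For one center they have size $O(k)+\mathrm{poly}(1/\epsilon)$ [10], and their sizes in unrestricted dimension are now nearly settled [11]. Fang et al [8] obtain sizes that depend on $k/n$ for the univariate median. Our lower bounds show that, for $d\ge 2$, a set that *contains* good deviants cannot have such an additive size.

Our contributions are as follows.

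- For one bucket, we determine the worst case number of candidates up to absolute constants, for all $n,k,d$ and $\epsilon$ (Theorems 2 and 3). Its maximum over $n$ is $\Theta(k\epsilon^{-(d-1)/(d+1)})$. This is $k/\epsilon^{1/3}$ in the plane and $k/\epsilon^{1/2}$ in three dimensions. Once $n\ge k/\epsilon^2$, $O(k)$ candidates suffice in every dimension.

- We give a deterministic one-pass algorithm that meets this bound at every instant (Theorem 2). Its space bound thus shrinks as the bucket gets long. When $n/k$ exceeds a constant, every algorithm that reports the positions of near-optimal deviants, even a randomized one, needs $\Omega(\log(n/k))$ bits for each candidate in the bound (Theorem 4).

- For two buckets, the worst case over all lengths is $\Theta(k\epsilon^{-(d+1)/(d+3)})$, with an offline upper bound (Theorem 5). A movable bucket boundary therefore costs as much as two more dimensions. Even univariate data needs $\Theta(k/\sqrt\epsilon)$ candidates.

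Several of our tools are known. The "near scores" below are the construction of Dudley [7] and Bronshtein and Ivanov [3]. Our reference center is a median of means [15, 9]. Doubling a radius in phases is standard in streaming [5, 4], and layers of extreme points are used against outliers in [1]. The new ingredients are a family of "far scores" at many scales, and an exchange argument under which the errors of repeated prunings add up to $O(\epsilon)$ with no logarithmic loss.

### 1.1 Map.

Section 2 defines the problems. Section 3 gives the structural lemma, the data structure and the streaming algorithm for one bucket. Section 4 proves the matching lower bounds. Section 5 treats two buckets, and Section 6 concludes.

## 2 Models and Problem Formulations

Throughout, $d,k\ge1$ and $0<\epsilon\le1$. Constants in $O,\Omega,\Theta$ are absolute unless stated otherwise. Logarithms are base 2, and $|x|$ is the Euclidean norm.

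### 2.1 Deviant Histogramming.

Let $P=v_1,\dots,v_n$ be a sequence in $\mathbb R^d$. Items at different positions are distinct, even if their values agree. For a set $S$ of items, put
$$E(S,c)=\sum_{v\in S}|v-c|^2,\qquad VAR[S]=\min_c E(S,c).$$
A *$(b,k)$-histogram* splits a sequence into at most $b$ contiguous buckets, gives each bucket a center, and designates at most $k$ items as deviants. Its *error* is the sum of squared distances from the other items to their centers. It is *near-optimal* if its error is at most $1+\epsilon$ times the minimum.

### 2.2 Candidate Sets.

A set $C\subseteq P$ is a *$b$-bucket candidate set* if, for every finite continuation $Q$, the sequence $PQ$ has a near-optimal $(b,k)$-histogram with all its deviants in $C\cup Q$.

**Problem 1 Candidate Set Size.** *How large must a $b$-bucket candidate set be in the worst case?*

**Problem 2 Candidate Maintenance.** *Maintain a one-bucket candidate set of that size in one pass.*

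We say that $C$ has the *exchange property with factor $1+\epsilon$* if, for every $c\in\mathbb R^d$ and every $T\subseteq P$ with $|T|\le k$, some $T'\subseteq C$ with $|T'|=|T|$ satisfies
$$E(P-T',c)\le(1+\epsilon)\,E(P-T,c).$$
Such a $C$ is a one-bucket candidate set. To see this, take an optimal histogram of $PQ$, let $c$ be its center, and let $T$ be its deviants in $P$.

We will use the notation
$$\gamma=\frac{d-1}{d+3},\qquad M=\epsilon^{-\frac{d-1}{d+1}},\qquad N(n)=\min\Big\{n,\ k+k\Big(\frac{k}{\epsilon^2n}\Big)^{\gamma}\Big\}.$$
Since $(\epsilon^2M)^{-\gamma}=M$, the maximum of $N(n)$ over $n$ is $\Theta(kM)$.

In the upper bounds, a word holds a real number or a position. The algorithm uses nets of the sphere that do not depend on the data. We count their storage while they are in use, but not the cost of constructing them.

## 3 One-Bucket Candidate Problem

For $d=1$, the $k$ highest and $k$ lowest items have the exchange property with factor 1, as in [14]. So assume $d\ge2$, and write $\theta_m=m^{-1/(d-1)}$.

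### 3.1 Structural Property of Deviants.

We first record two standard volume estimates, with constants independent of $d$.

**Lemma 1** *(a) For each integer $m\ge1$, there is a set $U_m$ of at most $m$ unit vectors such that every unit vector is within $16\theta_m$ of one of them.*

*(b) For $0<s\le a\le1$ and a unit vector $e$, there are at least $(a/s)^{d-1}$ unit vectors that lie within $\sqrt2a$ of $e$ and are pairwise at least $s$ apart. This also holds for $d=1$.*

**Proof :** (a) Let $s=16\theta_m$. If $s\ge2$, one vector suffices. Otherwise take a maximal $s$-separated set of unit vectors. The open balls of radius $s/2$ around them are disjoint and lie between radii $1-s/2$ and $1+s/2$. Their number is therefore at most $2d(1+2/s)^{d-1}\le(16/s)^{d-1}=m$.

(b) Take a maximal $s$-separated subset of the ball of radius $a$ in $e^\perp$. Balls of radius $s$ around its points cover that ball, so it has at least $(a/s)^{d-1}$ points. Map each point $w$ to $w+\sqrt{1-|w|^2}\,e$. ■

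The Candidacy Lemma ranks items by the two functions $v$ and $-v$. We use a larger family of functions, which we call *scores*. Given a point $\mu$, radii $r,\rho$ and an integer $m\ge1$, they are:

1. The *near scores* $f(y)=-|y-\mu-2ru|$, for $u\in U_m$.
2. The *far scores* $f(y)=|y-\mu-16^i\rho u|$, for integers $0\le i\le\log m$ and $u\in U_{\lceil m/2^i\rceil}$.
3. The *central score* $f(y)=|y-\mu|$.

There are at most $6m$ scores. A score $f$ is a *$\delta$-witness* for a pair $(x,c)$ if
$$|y-c|-|x-c|\ \ge\ f(y)-f(x)-\delta\qquad\text{for all }y.$$
Thus any item that scores at least as high as $x$ is almost as good a deviant for the center $c$.

**Lemma 2** *(Witness Lemma) Let $r,\rho>0$, $|x-\mu|\le r$ and $c\in\mathbb R^d$.*

*(a) Some near score is an $O(\theta_m^2r)$-witness for $(x,c)$.*

*(b) For any $H\ge\max\{\rho,|c-\mu|\}$, some far or central score is an $O(\theta_m^2H\sqrt{H/\rho})$-witness for $(x,c)$.*

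**Proof :** Write $x-c=|x-c|u$ with $|u|=1$. For $\lambda>0$ and any vector $\xi$, the AM-GM inequality gives
$$|\lambda u+\xi|\le\frac{|\lambda u+\xi|^2+\lambda^2}{2\lambda}=\lambda+\langle\xi,u\rangle+\frac{|\xi|^2}{2\lambda}.\tag{1}$$

(a) The ray from $x$ in direction $u$ meets the sphere of radius $2r$ about $\mu$ at $x+\lambda u$, where $\lambda\ge r$. So there is a near score $f(y)=-|y-z|$ with $z=x+\lambda u+\xi$ and $|\xi|\le32\theta_mr$. By $|z-c|\ge\langle z-c,u\rangle$ and (1),
$$|z-c|-|z-x|\ \ge\ |x-c|-\frac{|\xi|^2}{2\lambda}\ \ge\ |x-c|-512\,\theta_m^2r.$$
The claim follows from $|y-c|\ge|z-c|-|y-z|$.

(b) Let $i\ge0$ be least such that $a=16^i\rho\ge2H$. Then $a\le32H$ and $4^i\le\sqrt{32H/\rho}$. It suffices to find an $O(4^i\theta_m^2a)$-witness.

If $2^i>m$, then $4^i\theta_m^2>1$. The central score is a $2|c-\mu|$-witness and $2|c-\mu|\le a$, so we are done.

Suppose $2^i\le m$. The ray from $c$ in direction $-u$ meets the sphere of radius $a$ about $\mu$ at $c-\lambda u$, where $\lambda\ge a/2$. Since $\theta_{\lceil m/2^i\rceil}\le2^i\theta_m$, there is a far score $f(y)=|y-z|$ with $z=c-\lambda u-\xi$ and $|\xi|\le16\cdot2^i\theta_ma$. By $|x-z|\ge\langle x-z,u\rangle$ and (1),
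$$|x-z|-|z-c|\ \ge\ |x-c|-256\cdot4^i\theta_m^2a.$$
The claim follows from $|y-c|\ge|y-z|-|z-c|$. ■

### 3.2 Candidate Data Structure.

The data structure consists of:

1. The candidates $C$, with their values and positions.
2. The count $n$ and the sum of the squared norms of all items.
3. The vector sums of $5k$ *groups*, where $v_i$ belongs to group $i\bmod5k$.
4. The current $\mu,r,m$ and the scores they define.

From these we can compute $VAR[P-T]$ exactly for any $T\subseteq C$.

We cannot take $\mu$ to be the running mean, because a single deviant can move it arbitrarily far. When $5k$ divides $n$, we instead consider, for each group mean, the smallest ball centered there that contains $3k$ group means. The *reference center* $\mu$ is the group mean whose ball is smallest.

**Lemma 3** *For every $c$ and every $T\subseteq P$ with $|T|\le k$, the reference center satisfies $|\mu-c|\le7\sqrt{E(P-T,c)/n}$.*

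**Proof :** Let $W=E(P-T,c)$ and $s=\sqrt{5W/n}$. At least $4k$ groups avoid $T$. A group $G$ whose mean is farther than $s$ from $c$ has $E(G,c)>W/k$, so at most $k$ of the groups avoiding $T$ are of this kind. Hence at least $3k$ group means are within $s$ of $c$, and the ball about $\mu$ has radius at most $2s$. Since $3k+3k>5k$, that ball contains one of these means. So $|\mu-c|\le3s$. ■

### 3.3 Candidates on Data Streams.

We keep the items that are far from $\mu$, together with the top $k$ items under each score. As the stream grows, the center becomes more expensive to move and we can use fewer scores. The difficulty is that the item which replaces a discarded deviant may be discarded in turn, arbitrarily many times.

#### 3.3.1 The Algorithm.

For $j\ge0$, let
$$n_j=2^j\cdot5k\lceil M\rceil,\qquad m_j=\big\lceil(k/(\epsilon^2n_j))^\gamma\big\rceil .$$
The $m_j$ are nonincreasing, and $km_j\le k\lceil M\rceil\le n_j$. *Epoch $j$* consists of the times $n_j\le n<n_{j+1}$. The item $v_n$ is processed as follows.

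1. Add $v_n$ to $C$ and update the sums. If $n<n_0$, do nothing more.
2. If $n=n_j$ for some $j$, recompute the reference center $\mu$, and set $m=m_j$ and $r=0$.
3. If at least $2km$ items of $C$ are farther than $r$ from $\mu$, reset $r$ to twice the distance from $\mu$ to the $2km$-th farthest item of $C$.
4. Form the scores for $\mu,r,m$ and $\rho=r\sqrt{km/n_j}$, where $j$ is the current epoch. Discard each item of $C$ that is within distance $r$ of $\mu$ and is not among the top $k$ of $C$ under any score. Ties are broken by position.

A *phase* is a maximal run of times at which step 4 uses the same $j$ and $r$. The scores do not change during a phase. So at its end, $C$ contains the top $k$ items for each score among all items examined in step 4 during that phase. Within an epoch, a positive $r$ more than doubles from one phase to the next.

#### 3.3.2 Correctness.

**Theorem 1** *At every time, $C$ has the exchange property with factor $1+O(\epsilon)$.*

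**Proof :** Fix the current sequence $P$, a center $c$, and $T\subseteq P$ with $|T|\le k$. Regard the current phase as ended. Put
$$W=E(P-T,c),\qquad R_j=\sqrt{W/n_j},\qquad L_j=\sqrt{W/(km_j)},$$
and note that $R_j\le L_j$.

*One phase.* Consider a phase of epoch $j$. Lemma 3, applied to the first $n_j$ items, gives $|\mu-c|\le7R_j$.

Suppose $r>0$. Then $2km_j$ items are at distance at least $r/2$ from $\mu$. At least $km_j$ of them lie outside $T$, so one of them is within $L_j$ of $c$. Hence $r/2\le L_j+7R_j\le8L_j$, and we can write
$$r=16\eta L_j,\qquad\rho=16\eta R_j,\qquad0<\eta\le1.$$
Every item $x$ discarded in this phase satisfies
$$|x-c|\le16\eta L_j+7R_j\le23L_j.\tag{2}$$
By Lemma 2 with $H=16R_j$, the pair $(x,c)$ has a $\delta$-witness with
$$\delta=O(\theta_{m_j}^2)\cdot\min\{\eta L_j,\ \eta^{-1/2}R_j\}.\tag{3}$$

If $r=0$, a discarded item equals $\mu$, and so do the top $k$ items under the near score $-|y-\mu|$. We use that score in place of a witness. Inequality (2) holds with $\eta=0$.

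*Moving the deviants.* Place a token on each item of $T$, and go through the phases in order. When an item $x$ carrying a token is discarded in a phase, move the token to a token-free item among the top $k$ of that phase for the witness of $(x,c)$. Such an item exists because there are at most $k-1$ other tokens. It scores at least as high as $x$, and it survives the phase. In the end the tokens occupy a set $T'\subseteq C$ with $|T'|=|T|$.

Follow one token. Let $h$ be the least distance from $c$ of any item it has occupied so far, and let $j_0$ be the epoch of its first move. A move with $r=0$ leaves $h$ unchanged. Any other move, from an item $x$, lowers $h$ by at most $\delta$, and so lowers $h^2$ by at most $2h\delta$.

We bound this loss in two ways. From $h\le|x-c|$, (2) and (3),
$$h\delta=O(\theta_{m_j}^2)\big(\eta L_j\cdot\eta^{-1/2}R_j+R_j\cdot\eta L_j\big)=O(\theta_{m_j}^2L_jR_j)\,\eta^{1/2}.$$
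Applying (2) to the first move gives $h\le23L_{j_0}$, so also
$$h\delta=O(\theta_{m_j}^2L_jR_j)\,(m_j/m_{j_0})^{1/2}\,\eta^{-1/2}.$$
The geometric mean of these bounds, with weights $3/4$ and $1/4$, is
$$h\delta=O(\theta_{m_j}^2L_jR_j)\,(m_j/m_{j_0})^{1/8}\,\eta^{1/4}.\tag{4}$$

*Summing the losses.* The token moves at most once per phase. Within an epoch, the positive values of $\eta$ at least double and never exceed 1, so the factors $\eta^{1/4}$ sum to $O(1)$. Since $\frac2{d-1}+\frac12=\frac1{2\gamma}$, we have
$$\theta_{m_j}^2L_jR_j=\beta_j\frac Wk,\qquad\text{where }\ \beta_j=m_j^{-1/(2\gamma)}\sqrt{k/n_j}\le\epsilon.$$
By (4), the total decrease of $h^2$ is
$$O(W/k)\sum_{j\ge j_0}\beta_j\,(m_j/m_{j_0})^{1/8}.$$
For $n_j\le k/\epsilon^2$, we have $m_j/m_{j_0}\le2\cdot2^{-\gamma(j-j_0)}$. As $\gamma\ge1/5$, these terms sum to $O(\epsilon)$. For $n_j>k/\epsilon^2$, we have $m_j=1$, and $\beta_j=\sqrt{k/n_j}<\epsilon$ decreases geometrically. These terms also sum to $O(\epsilon)$.

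Thus the squared distance of each token from $c$ falls by at most $O(\epsilon W/k)$ from start to finish. Adding over the tokens,
$$E(P-T',c)-W=E(T,c)-E(T',c)\le O(\epsilon)\,W.\qquad■$$

#### 3.3.3 Analysis.

In epoch $j$, fewer than $2km_j$ candidates are farther than $r$ from $\mu$, and the scores retain at most $6km_j$ others. Since $n<2n_j$ and $km_j\le n$, the total is $O(N(n))$. Before epoch 0 we have $n\le10kM$. Then $k(k/(\epsilon^2n))^\gamma\ge kM/10\ge n/100$, so keeping all $n$ items is also within $O(N(n))$.

The nonempty groups and the scores take $O(N(n))$ vectors. Steps 3 and 4 take $O(dkm^2)$ operations using linear time selection, and step 2 takes $O(dk^2)$. Dividing $\epsilon$ by a constant changes $N(n)$ by at most a constant factor. Together with the case $d=1$, this proves:

**Theorem 2** *For all $d,k\ge1$ and $0<\epsilon\le1$, there is a deterministic one-pass algorithm that, after every number $n$ of items, holds $O(N(n))$ items having the exchange property with factor $1+\epsilon$. They form a one-bucket candidate set. In the model of Section 2, the algorithm uses $O(dN(n))$ words at time $n$, and $O(dN(n)^2)$ operations for the $n$th item.*

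To report $p\le k$ near-optimal deviants, we minimize $VAR[P-T']$ over $T'\subseteq C$ with $|T'|\le p$. The best $T'$ consists of the candidates farthest from some center. It therefore suffices to try one center in each face of the arrangement of bisectors of $C$ (compare [2]). For fixed $d$, this takes time polynomial in $N(n)$.

## 4 Lower Bounds

For $n\ge k$, set
$$m=\max\Big\{1,\ \Big\lfloor\min\Big\{\frac n{2k},\ \Big(\frac{k}{1600\,\epsilon^2n}\Big)^\gamma\Big\}\Big\rfloor\Big\}.$$
Then $km=\Omega(N(n))$, and $m=1$ when $d=1$. Choose unit vectors $u_1,\dots,u_m$. If $m\ge2$, use Lemma 1(b) to make them pairwise at least $\theta_m$ apart. Let $P$ consist of $k$ copies of each $u_i$ and $n-km$ zeros, in any order.

**Lemma 4** *For each $i$ there is a continuation $Q_i$, independent of the order of $P$, such that every near-optimal $(1,k)$-histogram of $PQ_i$ has more than $k/2$ copies of $u_i$ from $P$ among its deviants.*

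**Proof :** If $m=1$, let $Q_1$ be $k+1$ zeros. The optimum is 0, and attaining it requires removing every copy of $u_1$.

Let $m\ge2$. Put $t=\sqrt{km/n}\le1$, $c=-tu_i$ and $g=t\theta_m^2\le1$. Since
$$|u_l-c|^2=(1+t)^2-t|u_l-u_i|^2,$$
the copies of $u_i$ are at squared distance $(1+t)^2$ from $c$. All other items of $P$, including the zeros, are at squared distance at most $(1+t)^2-g$.

Let $W$ be the error of $P$ about $c$ when the copies of $u_i$ are removed. Then $0<W\le4km+nt^2=5km$. If a set $D$ of at most $k$ deviants contains at most $k/2$ of those copies, then
$$E(P-D,c)\ \ge\ W+\frac{kg}2\ \ge\ \Big(1+\frac g{10m}\Big)W\ \ge\ (1+4\epsilon)W.$$
The last step uses $g/m=m^{-1/(2\gamma)}\sqrt{k/n}\ge40\epsilon$.

Let $Q_i$ be $k+\lceil n/\epsilon\rceil$ copies of $c$. The optimum for $PQ_i$ is at most $W$. Removing $D$ leaves $s\le n$ items of $P$, with mean $\nu$, and $q\ge n/\epsilon$ items of $Q_i$. Their least possible error is
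$$VAR[P-D]+\frac{sq}{s+q}|\nu-c|^2\ \ge\ \frac{E(P-D,c)}{1+\epsilon}\ >\ (1+\epsilon)W.\qquad■$$

A candidate set for $P$ thus has more than $km/2$ items. For $n<k$, take $n$ copies of a unit vector. A continuation of $k+1$ zeros shows that all of them are needed. We obtain:

**Theorem 3** *For all $n,d,k\ge1$ and $0<\epsilon\le1$, some sequence of $n$ items in $\mathbb R^d$ requires one-bucket candidate sets of size $\Omega(N(n))$.*

An algorithm might store something other than candidates. The same instance bounds its memory.

**Theorem 4** *There is an absolute constant $A$ such that the following holds for $n\ge Ak$. Suppose a randomized one-pass algorithm outputs, on every stream and with probability at least $2/3$, the positions of the deviants of a near-optimal $(1,k)$-histogram. Then its state after $n$ items takes $\Omega(N(n)\log(n/k))$ bits in the worst case.*

**Proof :** Order $P$ uniformly at random, and let $X_i$ be the set of positions of $u_i$. Since $km\le n/2$, the joint entropy is
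$$\mathsf H(X_1,\dots,X_m)=\sum_{i=0}^{m-1}\log\binom{n-ik}{k}\ \ge\ km\log\frac n{2k}.$$
Let $S$ be the state after $P$. Let $\omega$ denote all the random bits, which are independent of the order.

Running the algorithm from $S$ on $Q_i$ gives a set $D_i$ determined by $(S,\omega)$. By Lemma 4, with probability at least $2/3$ we have $|D_i|\le k$ and $|X_i-D_i|<k/2$. In that event there are at most $2^k\sum_{l\le k/2}\binom nl$ possibilities for $X_i$, and the logarithm of this number is at most $\frac k2\log\frac nk+O(k)$. Otherwise there are at most $\binom nk$ possibilities. Hence
$$\mathsf H(X_i\mid S,\omega)\le\Big(\frac12+\frac13\Big)k\log\frac nk+O(k).$$
By subadditivity of entropy, the mutual information between $S$ and $(X_1,\dots,X_m)$, given $\omega$, is at least $km\big(\frac16\log\frac nk-O(1)\big)$. For large $A$, this gives the claim. ■

## 5 Extension to Two Buckets

With two buckets, a continuation can move the boundary as well as the last center. So the candidates must be spread over time as well as over directions.

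In this section $d\ge1$. For an integer $m\ge1$, let
$$q=\lceil m^{2/(d+1)}\rceil,\qquad m'=\lceil m/q\rceil.$$
Then $m\le qm'\le2m$, and $qm$ lies between $m^{(d+3)/(d+1)}$ and twice that value. For $d\ge2$, we also have $\theta_{m'}^2\le8/q$.

**Theorem 5** *Let $d,k\ge1$ and $0<\epsilon\le1$. Every sequence in $\mathbb R^d$ has a two-bucket candidate set of size $O(k\epsilon^{-(d+1)/(d+3)})$. Some sequence requires size $\Omega(k\epsilon^{-(d+1)/(d+3)})$.*

**Proof of the upper bound :** Take $m=\lceil\epsilon^{-(d+1)/(d+3)}\rceil$, so that $qm\ge1/\epsilon$. Fix an optimal $(2,k)$-histogram of $P$, with error $\sigma^2$, and put $r=\sigma/\sqrt{km}$.

Place in $C$ its deviants, and the at most $km$ other items that are farther than $r$ from their centers. For each of its buckets $B$, with center $\mu$, add two more kinds of items.

1. Add the first $3km$ and the last $3km$ items of $B$.
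2. Take each near score $f$ for $\mu,r,m'$. On the items of $B$ within $r$ of $\mu$, its values lie in $[-3r,-r]$. Divide this range into $q$ equal *levels*, and add the first $k$ and the last $k$ of these items in each level.

For $d=1$, use the two near scores with $u=\pm1$. The proof of Lemma 2(a) then applies with $\xi=0$. If $r=0$, use a single level; the swaps below then cost nothing. In all cases $|C|=O(km)$.

Take an optimal $(2,k)$-histogram of $PQ$, with error $W$. Restricting it to $P$ shows that $\sigma^2\le W$. So $L=\sqrt{W/(km)}$ is at least $r$.

Let $x\in P-C$ be one of its deviants, lying in a bucket $B'$ with center $c$. Let $B$, with center $\mu$, be the bucket of $x$ in the first histogram. Then $J=B\cap B'$ is a prefix or a suffix of $B$. It contains $x$, so it has more than $3km$ items. At least $km$ of them are deviants in neither histogram. The triangle inequality over those items gives $\sqrt{km}\,|\mu-c|\le\sigma+\sqrt W$. Hence $|x-c|\le3L$.

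By Lemma 2(a), some near score $f$ is an $O(r/q)$-witness for $(x,c)$. Since $x\notin C$, its level for $f$ has $k$ candidates before it and $k$ after it. One of these two sets lies in $J$, and that set contains an item $y$ which is not currently a deviant. We have $|y-c|\ge|x-c|-O(r/q)$.

Making $y$ a deviant in place of $x$ therefore adds at most $O(L^2/q)=O(\epsilon W/k)$ to the error. After at most $k$ such swaps, all deviants are in $C\cup Q$. Rescaling $\epsilon$ finishes the proof. ■

**Proof of the lower bound :** Take $m=\lfloor(65000\,\epsilon)^{-(d+1)/(d+3)}\rfloor$, and fix a unit vector $e$.

If $m=0$, we need only force $k$ candidates. Let $P$ be $k+1$ zeros followed by $k$ copies of $e$. Let $Q$ be $k+1$ zeros followed by $k+1$ copies of $2e$. The optimum is 0, and attaining it requires removing every copy of $e$. From now on let $m\ge1$.

*The instance.* Put $\tau=1/(225q)$ and $a_l=1+l\tau$ for $1\le l\le q$. Since $q^{(d-1)/2}\ge m/q$, Lemma 1(b) with $a=1/15$ gives a set $U$ of $m'$ unit vectors that are within $1/10$ of $e$ and pairwise at least $\sqrt\tau$ apart.

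*Slab $l$* begins with $2k$ copies of $a_le+u/2$ for each $u\in U$, called its *front* items. It ends with $k$ copies of $a_le-u$ for each $u\in U$, called its *back* items. The slab has $3km'$ items and mean $a_le$. Let $P$ consist of $Z$ zeros followed by slabs $1,\dots,q$, where $Z$ is large.

Fix a target $x^*=a_ie-w$ with $w\in U$. Let $c=a_i(e+w)$, and let $Q$ be $Z$ copies of $c$. We show that every near-optimal histogram removes more than $k/2$ copies of $x^*$. There are $qm'\ge m$ targets, so this proves the bound.

*Distances.* Front items, back items and $c$ are within $0.13$ of $\frac32e$, $0$ and $2e$ respectively. Put $\Delta(x)=|x-c|^2-|x|^2$, and let $\Delta(S)$ be its sum over $S$. Then $\Delta<0$ on front items and $\Delta\ge3$ on back items. Since $|c|^2=2a_i\langle c,e\rangle$,
$$\Delta(\text{slab }l)=6km'\langle c,e\rangle(i-l)\tau,\qquad\text{where }\langle c,e\rangle>1.\tag{5}$$
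Let $G=|x^*-c|^2=(1+a_i)^2\ge4$. For a back item $x=a_le-u$,
$$|x-c|^2=G-a_i|u-w|^2+\kappa(i-l)\tau,\tag{6}$$
where $\kappa=2\langle a_iw+u,e\rangle+(i-l)\tau$ lies in $[3,5]$.

*Fixed centers.* Suppose first that the centers are exactly $0$ and $c$, and count only the error on the slabs. If the suffix $S$ of the slabs is assigned to $c$, this error is $\sum_x|x|^2+\Delta(S)$, less the savings from the deviants.

Let $S^*$ consist of slabs $i,\dots,q$. Choosing $S^*$ and removing the copies of $x^*$ gives the error
$$W=\sum_x|x|^2+\Delta(S^*)-kG.$$
Each item costs at most 6, so $0<W\le36km$.

Now take any $S$ and any set of at most $k$ deviants. Call a deviant *early* if it is a back item in $S$ from a slab $l<i$. The savings are bounded as follows.

- A copy of $x^*$ saves at most $G$.
- An early deviant saves at most $G-\tau$ plus an *excess* of $6(i-l)\tau$, by (6).
- Any other deviant saves at most $G-\tau$. For back items in $S$ this follows from (6), and the remaining items save less than 3.

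We claim that $\Delta(S)-\Delta(S^*)$ covers all the excesses. If $S$ begins with a front item, extend it to the start of that slab, which can only lower $\Delta(S)$. If $S$ begins with a back item, drop that slab's items from $S$. This lowers $\Delta(S)$ by at least 3 per item, which exceeds any excess of that item.

Now $S$ consists of whole slabs. By (5), omitting slabs $l\ge i$ does not lower $\Delta(S)$. Each included slab $l<i$ adds at least $6k(i-l)\tau$, which covers its at most $k$ early deviants. This proves the claim.

Consequently, if at most $k/2$ copies of $x^*$ are removed, the error is at least
$$W+\frac{k\tau}2\ \ge\ \Big(1+\frac1{16200\,qm}\Big)W\ \ge\ (1+2\epsilon)W.\tag{7}$$

*Arbitrary centers.* The optimum for $PQ$ is at most $W$, so a near-optimal histogram has error at most $2W$. One of its buckets retains at least $(Z-k)/2$ zeros, and one retains at least $(Z-k)/2$ copies of $c$. As $Z\to\infty$ with the other parameters fixed, its first and second centers therefore tend to $0$ and $c$, uniformly over such histograms.

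If it removed at most $k/2$ copies of $x^*$, then by (7) its error would be at least $(1+2\epsilon)W-o(1)>(1+\epsilon)W$, a contradiction. There are finitely many targets, so one value of $Z$ works for all of them. ■

## 6 Concluding Remarks

The Candidacy Lemma extends to multivariate buckets once a factor $1+\epsilon$ is allowed. Buckets of about $k\epsilon^{-(d-1)/(d+1)}$ items need the most candidates. Shorter buckets have few items to keep, and the centers of longer ones are expensive to move. The heuristic of [14] rests on the expectation that a multiple of $k$ candidates should suffice for a long bucket. Theorem 2 confirms this for $n\ge k/\epsilon^2$, using a different rule for selecting them.

Three questions remain open. Our two-bucket construction is offline, and we do not know whether its size can be maintained in one pass. We have not determined the exponent for three or more buckets, where a new bucket can lie strictly inside an old one and the argument of Section 5 fails. Finally, our constants are large and we have run no experiments, so the practical value of the algorithm is untested.
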